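# Asymptotically Optimal Approximations for Max Set Splitting and Max NAE SAT with Many Colors, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an approximation algorithm for Max Set Splitting with $q$ colors and sets of arbitrary sizes. Its ratio, as $q\to\infty$, is
$$1-\frac1q+\frac53\cdot\frac{\ln q}{q^2}-O\Big(\frac{\ln\ln q}{q^2}\Big).$$
Under the Unique Games Conjecture, the constant $5/3$ is best possible. The corresponding constant for graphs is $2$. Both the algorithm and the hardness result extend to Max NAE SAT over $\mathbb Z_q$.

More generally, suppose that a $q$-coloring is compared with the best $p$-coloring, where $12\le p\le q$ and $q$ is large. Under the same conjecture, the least achievable loss is $q^{-\gamma_p}$ up to a factor $(\ln q)^{14/(p-2)}$, where $\gamma_p=p(3p-5)/(3p^2-10p+9)$. The hardness proof rests on a new dimension-free Gaussian inequality with an optimal exponent.

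**Key words.** Max Set Splitting, Max NAE SAT, Max $q$-Cut, semidefinite programming relaxation, hardness of approximation.

## 1 Introduction

An instance of *Max Set Splitting* consists of a ground set $U=\{1,\dots,m\}$ and subsets $S_1,\dots,S_n$ of size at least two, with nonnegative weights $w_1,\dots,w_n$. A coloring of $U$ *splits* $S_j$ if it uses more than one color on $S_j$. We write $w_q^*$ for the largest total weight split by a coloring with $q$ colors. The classical problem has $q=2$. For general $q$ it is also known as *Hypergraph Max $q$-Cut* [1], and it becomes *Max $q$-Cut* when all sets are pairs.

A companion problem is *Max NAE SAT over $\mathbb Z_q$*. Its variables take values in $\mathbb Z_q$, a literal has the form $x_i+c$, and a clause is satisfied when its literals do not all take the same value. For $q=2$ this is ordinary Max NAE SAT. Set splitting is the case in which every shift $c$ is zero.

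The difficulty in both problems comes from mixing sizes. Small sets call for a rounding that follows a semidefinite programming (SDP) solution closely, while large sets call for independent randomness. For $q=2$, Andersson and Engebretsen [2] balanced the two by a random perturbation and obtained the ratio $0.7240$. Zhang, Ye and Han [21] raised this to $0.7499$. Ratios of $0.7977$ and $0.8279$ were conjectured in [22] and [4]. Each single size can be approximated within $7/8$, but Brakensiek, Huang, Potechin and Zwick [6] showed that Max NAE SAT with mixed sizes cannot, assuming the Unique Games Conjecture (UGC) [12]. For bounded sizes and under the UGC, Raghavendra's theorem [19] identifies the optimal ratio with an integrality gap. It gives no formula for that gap or for the right amount of randomness.

With $q$ colors, a random coloring has ratio $1-1/q$. For graphs, Frieze and Jerrum [9] achieved $1-1/q+(2+o(1))\ln q/q^2$. Khot, Kindler, Mossel and O'Donnell [13] proved that the constant $2$ is optimal under the UGC. Nakajima and Živný [16] studied graphs when a $q$-coloring is compared with the best $p$-coloring, $p\le q$. Their upper and lower bounds agree to second order when $q$ is close to $p$. For mixed sizes and large $q$, we know of no earlier explicit ratio above $1-1/q$. A random coloring fails to split a set of size $k\ge3$ with probability only $q^{1-k}$, so one might expect such sets to be harmless.

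In this paper we show that they are not harmless, and we compute their cost. A *$(p,q)$-algorithm with loss $\delta$* is a randomized polynomial time algorithm whose output is a $q$-coloring of expected split weight at least $(1-\delta)w_p^*$. Put
$$\gamma_p=\frac{p(3p-5)}{3p^2-10p+9}=1+\frac5{3p}+O\Big(\frac1{p^2}\Big).$$
We prove the following.

* For $4\le p\le q$ and $q$ above an absolute constant, there is a $(p,q)$-algorithm with loss $q^{-\gamma_p}(\ln q)^{14/(p-2)}$ for sets of all sizes (Theorem 1).
* For $12\le p\le q$, assuming the UGC, it is NP-hard to achieve any loss below $q^{-\gamma_p}$. This holds even for almost satisfiable instances with only pairs and triples (Theorem 5).

For $p=q\to\infty$, both bounds give the ratio $1-1/q+(5/3+o(1))\ln q/q^2$. Max NAE SAT over $\mathbb Z_q$ admits the same ratio (Theorem 2). For $p\ge12$, we also obtain matching exponents for every family of allowed sizes that contains $2$ and some larger size. Each larger size strictly lowers the exponent $p/(p-2)$ available for graphs, and size three lowers it most.

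The algorithm uses the $p$-color form of the relaxation in [2]. Each element lists the colors whose Gaussian score passes a threshold, and picks one of them at random. For $p=q$ the lists have length $q^{1/6+o(1)}$. This choice replaces both the outward rotation and the perturbation of [21]. The hardness result comes from a Gaussian inequality (Theorem 3). Roughly, it says that a color class which avoids negatively correlated pairs must contain many positively correlated $k$-tuples. The rate of this exchange is exactly the one paid by the algorithm.

Our results do not improve the ratio for two colors, and they do not determine the exponent for unrestricted sizes when $p<12$. A proof of the UGC was announced in [18]. We keep it as an explicit hypothesis.

Section 2 gives the relaxation and the algorithm, and Section 3 analyzes the rounding. Section 4 treats Max NAE SAT. The Gaussian inequality is proved in Section 5 and applied to hardness in Section 6.

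## 2 Semidefinite programming relaxation

Fix $4\le p\le q$, and let $\sigma=1/(p-1)$ and $s=1+\sigma$. Combining the set constraint of [2] with the simplex constraint of [9] gives
$$
\text{(SDP}_p\text{)}\qquad
\begin{array}{lll}
\text{Maximize}&\displaystyle\sum_{j=1}^n w_jz_j\\[2mm]
\text{subject to}&\displaystyle\sum_{i,i'\in S_j,\ i<i'}(1-X_{ii'})\ge s(|S_j|-1)z_j&\text{for all }j,\\[2mm]
&X_{ii}=1,\quad X_{ii'}\ge-\sigma&\text{for all }i,i',\\
&X\succeq0,\quad 0\le z_j\le1&\text{for all }j.
\end{array}
$$
Represent the $p$ colors by unit vectors with pairwise inner product $-\sigma$. A split set of size $k$ contains at least $k-1$ pairs with different colors, and each such pair contributes $s$ to the sum. Hence the optimal value is at least $w_p^*$. As usual, we ignore the arbitrarily small errors caused by finite precision.

For $k\ge3$ define
$$a=\frac{2\sigma}{1-\sigma}=\frac2{p-2},\qquad \rho_k=1-\frac{2s}k,\qquad V_k=\frac{1+(k-1)\rho_k}k=1-\frac{2s(k-1)}{k^2},$$
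$$b_k=k-\frac1{V_k},\qquad \theta_k=\frac{k-2}{a+b_k},\qquad \gamma_{p,k}=1+a\theta_k. \tag{1}$$
In Section 4 we also use these constants with $p=\infty$, which means $\sigma=a=0$ and $s=1$.

**Lemma 1** *For $4\le p\le\infty$ and $k\ge3$:*

(i) *$V_k\ge2/5$ and $b_k\ge k/6$;*

(ii) *$1/2\le\theta_3\le\theta_k<1$, and $\theta_k\to1$ as $k\to\infty$;*

(iii) *$\gamma_{p,3}=\gamma_p$ for finite $p$, and $\theta_3=5/6$ for $p=\infty$.*

**Proof.** Since $1\le s\le4/3$, we have $V_k\ge V_3\ge11/27>2/5$. Thus $b_k\ge k-5/2\ge k/6$.

Using $2+a=2/(2-s)$, we find
$$\frac1{\theta_k}=1+\frac s{2-s}\cdot\frac{k-2}{k^2-2s(k-1)}.$$
So $\theta_k<1$, $\theta_k\to1$ and $1/\theta_3\le17/11$. The inequality $\theta_3\le\theta_k$ is equivalent to $(k-2)(9-4s)\le k^2-2s(k-1)$. This rearranges to $(k-3)(k-6+2s)\ge0$, which holds for every integer $k\ge3$. Finally,
$$\theta_3=\frac{(p-2)(5p-9)}{6p^2-20p+18},$$
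and (iii) follows. ■

Let $K\subseteq\{2,3,\dots\}$ be the family of allowed sizes, with $2\in K$. Put
$$\theta=\min\{\theta_k:k\in K,\ k\ge3\},\qquad \gamma=1+a\theta, \tag{2}$$
with $\theta=1$ if $K=\{2\}$. By Lemma 1 the minimum is attained, $\gamma\le2$, and $\gamma=\gamma_p$ whenever $3\in K$.

The parameters of the rounding are
$$\ell=\ln q,\quad M=\frac{q^\theta}{\ell^6},\quad t=\sqrt{2\ln M},\quad \beta=\Pr[N(0,1)\ge t],\quad L=q\beta,\quad \kappa=\frac2L.$$
In Sections 2–4 we assume that $q\ge q_0$, a sufficiently large absolute constant which we do not optimize. Then $M\ge e$, and the standard Gaussian tail estimate gives $\beta\ge1/(6tM)\ge4/(\ell M)$. Therefore
$$4\ell^5\le L\le q,\qquad \kappa\le\frac{\ell M}{2q}\le\frac1{2\ell^5}. \tag{3}$$

**Algorithm LIST**

1. **Relaxation.** Compute an optimal solution $(X,z)$ of (SDP$_p$).
2. **Lists.** Draw independent vectors $u^1,\dots,u^q$ from $N(0,X)$. The list of element $i$ is $\{c:u_i^c\ge t\}$. Call it *short* if it has fewer than $L/2$ colors.
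3. **Choice.** Each element independently takes a uniformly random color from its list. An element with a short list chooses uniformly among all $q$ colors instead. ■

One Gaussian vector per color is used in [9], and thresholds are used by Karger, Motwani and Sudan [11]. A random projection followed by independent random choices is the scheme of Feige and Langberg [8].

## 3 Analysis of rounding

Fix a set $S=S_j$ of size $k\in K$. Let $y=1-z_j$, and let $P(S)$ be the probability that $S$ is not split. Put
$$\delta=q^{-\gamma}\ell^{7a}=\frac1q\Big(\frac{\ell^7}{q^\theta}\Big)^a\le\frac1q .$$
Our aim is to show that $P(S)\le\delta+y/2$.

**Lemma 2** *We have $P(S)\le\kappa$. The probability that $S$ is not split and has an element with a short list is at most $q^{-3}$.*

**Proof.** Given the lists, each element takes each color with probability at most $\kappa$. So $S$ is unsplit with conditional probability at most $\kappa^{k-1}$. The length of a list is binomial with mean $L$, so the list is short with probability at most $e^{-L/8}$ by the Chernoff bound. By (3), $k\kappa^{k-1}e^{-L/8}\le q^{-3}$. ■

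The next estimate determines the choice of $\theta$.

**Lemma 3** *Let $4\le p\le\infty$, $k\in K$, $k\ge3$ and $0\le y\le2\kappa$. Let $g_1,\dots,g_k$ be centered jointly Gaussian variables whose average has variance at most $V_k+y$. Then*
$$q\kappa^k\Pr[g_1\ge t,\dots,g_k\ge t]\le\tfrac14q^{-\gamma}.$$

**Proof.** On this event the average is at least $t$, so the probability is at most $M^{-1/(V_k+y)}$. Lemma 1(i) gives $1/(V_k+y)\ge1/V_k-7y$, and (3) gives $M^{7y}\le e^{14\kappa\ell}\le2$. The left side is therefore at most
$$2q\Big(\frac{\ell M}{2q}\Big)^kM^{-1/V_k}=2^{1-k}\,q^{1-k+\theta b_k}\,\ell^{\,k-6b_k}.$$
The exponent of $\ell$ is nonpositive by Lemma 1(i). Since $\theta(a+b_k)\le k-2$, the exponent of $q$ is at most $-1-a\theta=-\gamma$. ■

**Lemma 4** *If $k\ge3$, then $P(S)\le\delta+y/2$.*

**Proof.** If $y\ge2\kappa$, this follows from Lemma 2. Suppose that $y<2\kappa$. For each color $c$, the average of $u_i^c$ over $i\in S$ has variance
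$$1-\frac2{k^2}\sum_{i,i'\in S,\ i<i'}(1-X_{ii'})\le1-(1-V_k)z_j\le V_k+y.$$
If no list in $S$ is short, then all of $S$ can receive color $c$ only when $c$ is on all its lists. In that case it does so with probability at most $\kappa^k$. Lemmas 2 and 3 give $P(S)\le q^{-\gamma}/4+q^{-3}\le\delta$. ■

For a pair $S=\{i,i'\}$, the probability $P(S)$ depends only on $r=X_{ii'}$. We denote it by $F(r)$.

**Lemma 5** $F(-\sigma)\le\delta$.

**Proof.** Let $\xi_c$ and $\zeta_c$ indicate that $c$ is on the list of $i$ and of $i'$. Relative to two independent standard Gaussians, a pair with correlation $-\sigma$ has density
$$(1-\sigma^2)^{-1/2}\exp\Big(-\frac{\sigma^2g^2+\sigma^2g'^2+2\sigma gg'}{2(1-\sigma^2)}\Big).$$
For $g,g'\ge t$ this is at most $R:=(1+\sigma^2)M^{-a}$, and $R\le1$. Hence $\mathrm E[\xi_c\zeta_c]\le R\beta^2$, and in particular $\operatorname{Cov}(\xi_c,\zeta_c)\le0$.

For $v,v'\in(0,1]$ we have
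$$\operatorname{Cov}(v^{\xi_c},v'^{\,\zeta_c})=(1-v)(1-v')\operatorname{Cov}(\xi_c,\zeta_c)\le0.$$
Let $A=\sum_{c\ge2}\xi_c$ and $B=\sum_{c\ge2}\zeta_c$. Different colors are independent, so $\mathrm E[v^Av'^B]\le\mathrm E[v^A]\,\mathrm E[v'^B]$. Integrating over $v$ and $v'$ gives
$$\mathrm E\frac1{(1+A)(1+B)}\le\Big(\mathrm E\frac1{1+A}\Big)^2=\Big(\frac{1-(1-\beta)^q}{q\beta}\Big)^2\le\frac1{L^2}.$$
By symmetry among the colors and Lemma 2,
$$F(-\sigma)\le\frac{qR\beta^2}{L^2}+q^{-3}=(1+\sigma^2)q^{-\gamma}\ell^{6a}+q^{-3}\le\Big(1+\frac2p\Big)q^{-\gamma}\ell^{6a}.$$
The last step uses $\sigma^2\le1/p$ and $q^{-3}\le q^{-\gamma}/p$. Since $1+2/p\le e^a\le\ell^a$, the lemma follows. ■

**Lemma 6** *If $k=2$, then $P(S)\le\delta+y/2$.*

**Proof.** Let $f_c(x)$ be the probability that an element with scores $x\in\mathbb R^q$ takes color $c$. Expanding each $f_c$ in Hermite polynomials gives $F(r)=\sum_{d\ge0}e_dr^d$, where
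$$e_d\ge0,\qquad \sum_de_d=\mathrm E\sum_cf_c^2\le\kappa.$$
For $d\ge1$ and $-\sigma\le r\le1$ we have $r^d-(-\sigma)^d\le r+\sigma$. This is immediate for $r\ge0$. For $r<0$ it follows from the mean value theorem, because $d\sigma^{d-1}\le1$.

The constraints of (SDP$_p$) give $0\le r+\sigma\le sy$. Thus $F(r)\le F(-\sigma)+\kappa sy\le\delta+y/2$. ■

Since $\delta\le1/2$, every set $S_j$ is split with probability at least $1-\delta-y/2\ge(1-\delta)z_j$. Summing over the sets proves our first theorem.

**Theorem 1** *Let $4\le p\le q$ and $q\ge q_0$, and let $\gamma$ be given by (2). On instances with sizes in $K$, Algorithm LIST is a $(p,q)$-algorithm with loss $q^{-\gamma}(\ln q)^{14/(p-2)}$. For unrestricted sizes, $\gamma=\gamma_p$.*

For $K=\{2\}$ the exponent is $p/(p-2)$, as one expects from [11]. Table 1 shows the effect of one additional size.

**Table 1.** The exponent $\gamma$ for $p=12$, and the coefficient of $\ln q/q^2$ in the ratio for $p=q\to\infty$.

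| $K$ | $\{2\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{2,5\}$ | $\{2,6\}$ | $\{2,10\}$ |
|---|---|---|---|---|---|---|
| exponent | 1.2000 | 1.1589 | 1.1595 | 1.1638 | 1.1679 | 1.1787 |
| coefficient | $2$ | $5/3$ | $5/3$ | $17/10$ | $26/15$ | $82/45$ |

## 4 Max NAE SAT

With shifts, the score of one variable for one value may be correlated with the score of another variable for a different value. The proof of Lemma 5 then fails. We get around this with a choice rule that is linear in the list.

**Theorem 2** *As $q\to\infty$, Max NAE SAT over $\mathbb Z_q$ with clauses of all sizes has a randomized polynomial time approximation algorithm with ratio*
$$1-\frac1q+\frac53\cdot\frac{\ln q}{q^2}-O\Big(\frac{\ln\ln q}{q^2}\Big).$$

**Proof.** A clause with two different literals of one variable is always satisfied, and a clause with one literal never is. So we may assume that each clause has at least two literals, all on distinct variables.

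We use a shift-invariant relaxation, in the spirit of [3]. The matrix $Y\succeq0$ is indexed by the $mq$ literals, and has nonnegative entries and unit diagonal. We maximize $\sum_jw_jz_j$ subject to $0\le z_j\le1$ and
$$Y_{\alpha+c,\alpha'+c}=Y_{\alpha\alpha'},\qquad \sum_{c\in\mathbb Z_q}Y_{\alpha,\alpha'+c}=1,\qquad \sum_{\{\alpha,\alpha'\}\subseteq S_j}(1-Y_{\alpha\alpha'})\ge(|S_j|-1)z_j.$$
An assignment gives a feasible solution in which $Y_{\alpha\alpha'}$ indicates that $\alpha$ and $\alpha'$ take equal values. The constraints imply $Y_{\alpha,\alpha+c}=0$ for $c\ne0$.

Take the parameters of Section 2 with $p=\infty$ and all sizes allowed, so that $\theta=5/6$ and $\gamma=1$. Draw one vector $u$ from $N(0,Y)$, and let $\xi_\alpha$ indicate that $u_\alpha\ge t$. Put the value $c$ on the list of $x_i$ if $\xi_{x_i-c}=1$. The length $N_i$ of this list is binomial with mean $L$. Let $L'=(1+1/\ell)L$. By (3) and the Chernoff bound, $\Pr[N_i>L']\le e^{-\ell^3}$.

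If $N_i\le L'$, then with probability $N_i/L'$ the variable $x_i$ takes a uniform value from its list. In all other cases it makes a *blind* choice, uniform in $\mathbb Z_q$. Different variables choose independently. When $N_i\le L'$, a literal $\alpha$ of $x_i$ therefore takes the value $c$ with probability
$$f_c(\alpha)=\frac1q+\frac{\xi_{\alpha-c}-N_i/q}{L'}. \tag{4}$$
In every case, each value has probability at most $1/q+1/L\le\kappa$. Put
$$\delta'=\frac1q-\frac{t^2}{(1+1/\ell)^2q^2}+\frac1{q^3}=\frac1q-\frac53\cdot\frac{\ln q}{q^2}+O\Big(\frac{\ln\ln q}{q^2}\Big).$$
As before, it suffices to show that a clause $S_j$ of size $k$ fails with probability at most $\delta'+y/2$, where $y=1-z_j$.

*Case 1: $k\ge3$.* The failure probability is at most $\kappa$, so we may assume that $y<2\kappa$. For each $c$, the average of $u_{\alpha-c}$ over $\alpha\in S_j$ has variance at most $V_k+y$. By Lemma 3, failure with no blind choice has probability at most $1/(4q)$. Failure with a blind choice has probability at most $k\kappa^{k-2}/q\le1/(4q)$. The total is at most $1/(2q)\le\delta'$.

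*Case 2: $S_j=\{\alpha,\alpha'\}$.* Let $C(r)$ be the covariance of the indicators of $g\ge t$ and $g'\ge t$, for standard Gaussians with correlation $r$. By the Hermite expansion, $C$ is a power series with no constant term and with nonnegative coefficients of sum at most $\beta$. Its linear coefficient is $(\mathrm E[g\mathbf 1_{g\ge t}])^2\ge t^2\beta^2$. Hence
$$t^2\beta^2r\le C(r)\le\beta r\qquad(0\le r\le1).$$
Define $f_c$ by (4) for all lists. We have $Y_{\alpha\alpha'}\le y$ and $\sum_cY_{\alpha,\alpha'+c}=1$, so
$$\mathrm E\sum_cf_c(\alpha)f_c(\alpha')=\frac1q+\frac{qC(Y_{\alpha\alpha'})-\sum_cC(Y_{\alpha,\alpha'+c})}{L'^2}\le\frac1q+\frac yL-\frac{t^2}{(1+1/\ell)^2q^2}.$$
Since $|f_c|\le2$, the failure probability differs from the left side by at most $2(4q+1)e^{-\ell^3}\le q^{-3}$. It is therefore at most $\delta'+y/2$. ■

## 5 A Gaussian inequality

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$. For a $k\times k$ correlation matrix $\Sigma$, let $\mathcal N_\Sigma$ be the law of centered Gaussian vectors $x_1,\dots,x_k\in\mathbb R^d$ with $\mathrm E[x_ix_j^T]=\Sigma_{ij}I$. Put
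$$\Lambda_\Sigma(f)=\mathrm E_{\mathcal N_\Sigma}\big[f(x_1)\cdots f(x_k)\big].$$
The subscript $k,\rho$ stands for the $k\times k$ correlation matrix whose off-diagonal entries all equal $\rho$.

**Theorem 3** *Let $k\ge2$, $0<\sigma<\rho<1$ and $V=(1+(k-1)\rho)/k$. Assume that*
$$\sigma(1-\sigma)\le(\rho-\sigma)V. \tag{5}$$
*Put $a=2\sigma/(1-\sigma)$, $b=k-1/V$ and $\lambda=a/b$. Then for every $d$ and every bounded measurable $f:\mathbb R^d\to[0,\infty)$,*
$$\Lambda_{2,-\sigma}(f)\,\Lambda_{k,\rho}(f)^\lambda\ge(\mathrm E_{\mathcal N}f)^{2+k\lambda}.$$

Borell's reverse hypercontractivity [5] bounds the first factor alone. Nakamura and Tsuji [17] found that symmetry improves Borell's inequality, and [7] extends this to centered functions. Centering is also the key step below. We first separate the effect of the barycenter, which cancels between the two factors. We then compare what remains with a single entropy. The passage from integrals to entropies of couplings is familiar from Brascamp–Lieb theory; see [15].

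Let $D(\cdot\|\cdot)$ denote relative entropy. We use its chain rule, the data processing inequality, and the Gibbs inequality $\ln\mathrm E_\mu e^h\ge\mathrm E_\pi h-D(\pi\|\mu)$. We also use Talagrand's inequality [20]: for every probability measure $\mu$ on $\mathbb R^d$ there is a coupling of $X\sim\mathcal N$ and $Y\sim\mu$ with
$$\mathrm E|Y-X|^2\le2D(\mu\|\mathcal N). \tag{6}$$

For nonsingular $\Sigma$, let $H_\Sigma$ be the density of $\mathcal N_\Sigma$ relative to $\mathcal N^{\otimes k}$. Thus
$$\ln H_\Sigma=-\frac d2\ln\det\Sigma-\frac12\sum_{i,j}(\Sigma^{-1}-I)_{ij}\,x_i\cdot x_j. \tag{7}$$
Let $\nu$ be a probability measure with $D(\nu\|\mathcal N)<\infty$. By (6) it has finite second moments. Define
$$J_\Sigma(\nu)=\sup_\pi\big\{\mathrm E_\pi\ln H_\Sigma-D(\pi\|\nu^{\otimes k})\big\}=\sup_\pi\big\{kD(\nu\|\mathcal N)-D(\pi\|\mathcal N_\Sigma)\big\}, \tag{8}$$
where $\pi$ ranges over the couplings of $k$ copies of $\nu$. The two expressions in braces are equal, as one sees by expanding the logarithms of the densities. If $\nu$ has density $f$ relative to $\mathcal N$, then $\Lambda_\Sigma(f)=\mathrm E_{\nu^{\otimes k}}H_\Sigma$. The Gibbs inequality then gives
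$$\ln\Lambda_\Sigma(f)\ge J_\Sigma(\nu). \tag{9}$$

**Lemma 7** *Let $\nu$ have mean $\bar x$, and let $\nu^\circ$ be its translate with mean zero. Then*
$$J_{2,-\sigma}(\nu)=J_{2,-\sigma}(\nu^\circ)-\tfrac a2|\bar x|^2,\qquad J_{k,\rho}(\nu)=J_{k,\rho}(\nu^\circ)+\tfrac b2|\bar x|^2.$$

**Proof.** First, $D(\nu^\circ\|\mathcal N)=D(\nu\|\mathcal N)-|\bar x|^2/2$ is finite. Adding $\bar x$ to every $x_i$ maps the couplings of $\nu^\circ$ bijectively to those of $\nu$. It preserves their entropy relative to the product of the marginals. By (7), it increases $\mathrm E_\pi\ln H_\Sigma$ by
$$\tfrac12|\bar x|^2\sum_{i,j}(I-\Sigma^{-1})_{ij},$$
because the cross terms have mean zero. For both matrices the all-ones vector is an eigenvector. The sum equals $2-2/(1-\sigma)=-a$ for the first and $k-1/V=b$ for the second. ■

Let $\nu_\rho$ be the law of $G=\sqrt\rho\,x+\sqrt{1-\rho}\,Z$, where $x\sim\nu$ and $Z\sim\mathcal N$ are independent.

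**Lemma 8** *Let $N=D(\nu_\rho\|\mathcal N)$ and $\tau=\sigma/\rho$. Then*
$$J_{k,\rho}(\nu)\ge(k-1)N,\qquad J_{2,-\sigma}(\nu)\ge J_{2,-\tau}(\nu_\rho).$$

**Proof.** Let $Q_G$ be the conditional law of $x$ given $G$. Let $Q^0_G=N(\sqrt\rho\,G,(1-\rho)I)$, which is this conditional law in the case $\nu=\mathcal N$. The chain rule, applied to $(x,G)$ in both orders, gives
$$D(\nu\|\mathcal N)=N+\mathrm E_{G\sim\nu_\rho}D(Q_G\|Q_G^0).$$

Let $\Sigma'$ be a $j\times j$ correlation matrix, possibly singular, and put $\Sigma=\rho\Sigma'+(1-\rho)I$. Let $\eta$ be any coupling of $j$ copies of $\nu_\rho$. Draw $(G_1,\dots,G_j)$ from $\eta$, and then draw $x_i\sim Q_{G_i}$ independently. The law $\pi$ of $(x_1,\dots,x_j)$ is a coupling of copies of $\nu$. The same procedure with $\mathcal N_{\Sigma'}$ and $Q^0$ produces $\mathcal N_\Sigma$. By data processing and the chain rule,
$$D(\pi\|\mathcal N_\Sigma)\le D(\eta\|\mathcal N_{\Sigma'})+j\big(D(\nu\|\mathcal N)-N\big).$$
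Hence, by (8),
$$J_\Sigma(\nu)\ge jN-D(\eta\|\mathcal N_{\Sigma'}).$$

For the first claim, take $j=k$, let $\Sigma'$ be the all-ones matrix, and let $G_1=\dots=G_k$. Then $D(\eta\|\mathcal N_{\Sigma'})=N$. For the second, take $j=2$ and $\Sigma'_{12}=-\tau$, and optimize over $\eta$. ■

For a centered measure, negative correlation costs only a second order term.

**Lemma 9** *Let $\mu$ have mean zero and $N=D(\mu\|\mathcal N)<\infty$. For $0<\tau<1$,*
$$J_{2,-\tau}(\mu)\ge-\frac{2\tau^2}{1-\tau}N.$$

**Proof.** Take the coupling $(X,Y)$ in (6), and put
$$W=\mathrm E|Y-X|^2\le2N,\qquad h(x)=\mathrm E[Y-X\mid X=x],\qquad B=\mathrm E[X\cdot h(X)].$$
Then $\mathrm Eh=0$ and $\mathrm E|h|^2\le W$.

Draw $(X_1,X_2)$ from $\mathcal N_{2,-\tau}$. Then draw $Y_1$ and $Y_2$ independently, each $Y_i$ from the law of $Y$ given $X=X_i$. The law $\eta$ of $(Y_1,Y_2)$ couples two copies of $\mu$. Write $H=H_{2,-\tau}$. Data processing gives
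$$D(\eta\|\mu^{\otimes2})\le D(\mathcal N_{2,-\tau}\|\mathcal N^{\otimes2})=\mathrm E\ln H(X_1,X_2).$$
Thus $J_{2,-\tau}(\mu)\ge\mathrm E\ln H(Y_1,Y_2)-\mathrm E\ln H(X_1,X_2)$.

Up to an additive constant,
$$\ln H(x_1,x_2)=-\frac{\tau^2|x_1|^2+\tau^2|x_2|^2+2\tau\,x_1\cdot x_2}{2(1-\tau^2)}.$$
Since $\mathrm E[X_1\mid X_2]=-\tau X_2$ and $\mathrm E[X_2\mid X_1]=-\tau X_1$, we have
$$\mathrm E|Y_i|^2-\mathrm E|X_i|^2=2B+W,$$
$$\mathrm E[Y_1\cdot Y_2]-\mathrm E[X_1\cdot X_2]=-2\tau B+\mathrm E[h(X_1)\cdot h(X_2)].$$
The terms in $B$ cancel, and we obtain
$$J_{2,-\tau}(\mu)\ge-\frac{\tau^2W+\tau\,\mathrm E[h(X_1)\cdot h(X_2)]}{1-\tau^2}.$$
Let $h_j$ be the Hermite component of $h$ of degree $j$. As $h_0=0$,
$$\mathrm E[h(X_1)\cdot h(X_2)]=\sum_{j\ge1}(-\tau)^j\,\mathrm E|h_j|^2\le\tau^2W.$$
Therefore $J_{2,-\tau}(\mu)\ge-\tau^2W/(1-\tau)$, and $W\le2N$ finishes the proof. ■

**Proof of Theorem 3.** By homogeneity we may assume that $\mathrm E_{\mathcal N}f=1$. Let $\nu$ have density $f$. Its relative entropy is finite because $f$ is bounded. Put $N=D((\nu^\circ)_\rho\|\mathcal N)$ and $\tau=\sigma/\rho$. Apply (9) and Lemma 7 to $\nu$, Lemma 8 to $\nu^\circ$, and Lemma 9 to the centered measure $(\nu^\circ)_\rho$. This gives
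$$\ln\Lambda_{2,-\sigma}(f)+\lambda\ln\Lambda_{k,\rho}(f)\ge\frac{\lambda b-a}2|\bar x|^2+\Big(\lambda(k-1)-\frac{2\tau^2}{1-\tau}\Big)N.$$
The first term is zero. Since $b=(k-1)\rho/V$, the coefficient of $N$ equals
$$2\tau\Big(\frac V{1-\sigma}-\frac\sigma{\rho-\sigma}\Big),$$
which is nonnegative by (5). ■

**Remark.** No smaller exponent $\lambda$ is possible. Let $f$ be the indicator of $[t,\infty)$, scaled to have mean one. The estimates in the proofs of Lemmas 5 and 3 give $\ln\Lambda_{2,-\sigma}(f)\le-at^2/2+O(1)$ and $\ln\Lambda_{k,\rho}(f)\le bt^2/2+O(\ln t)$ as $t\to\infty$.

Let $\Delta_q$ be the simplex of probability vectors in $\mathbb R^q$.

**Corollary 1** *Suppose that $p\ge12$ and $k\ge3$, or that $p\ge7$ and $k\ge4$. With $\sigma=1/(p-1)$ and the constants in (1), put $\omega=b_k/(a+b_k)$. Then every measurable $h:\mathbb R^d\to\Delta_q$ satisfies*
$$\omega\sum_{c=1}^q\Lambda_{2,-\sigma}(h_c)+(1-\omega)\sum_{c=1}^q\Lambda_{k,\rho_k}(h_c)\ge q^{-\gamma_{p,k}}.$$

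**Proof.** For $(p,k)=(12,3)$, condition (5) reads $30/363\le34/363$. For $(p,k)=(7,4)$ it reads $5/36\le9/64$. Its left side decreases with $p$, and its right side increases with both $p$ and $k$. So Theorem 3 applies throughout the stated range.

We have $\omega=1/(1+\lambda)$ and $(2+k\lambda)/(1+\lambda)=1+\gamma_{p,k}$. By the weighted arithmetic–geometric mean inequality and Theorem 3, color $c$ contributes at least $(\mathrm Eh_c)^{1+\gamma_{p,k}}$. Since $\sum_c\mathrm Eh_c=1$, convexity completes the proof. ■

## 6 Almost satisfiable instances

A *unique game* is a bipartite graph with sides $A$ and $B$, together with a permutation $\pi_{uv}$ of $[R]=\{1,\dots,R\}$ for each edge $uv$. A labeling $\phi:A\cup B\to[R]$ satisfies the edge if $\phi(v)=\pi_{uv}(\phi(u))$. The value of the game is the largest fraction of edges that one labeling satisfies.

The UGC [12] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We may assume that all vertices of $A$ have the same degree [14]. We may also assume that $R\ge1/\eta$, since every game has value at least $1/R$.

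For a function $f$ on a product space, the *influence* $\operatorname{Inf}_r(f)$ is the expected variance of $f$ in coordinate $r$ when the other coordinates are fixed. For vector-valued $f$ we add the influences of the components. We need the following qualitative form of the invariance principle of Isaksson and Mossel.

**Theorem 4** [10, Section 3] *Fix a finite probability space $\Omega$ of full support, with an orthonormal basis $1,\chi_1,\chi_2,\dots$ of its real functions. Fix a Lipschitz function $\Psi:\mathbb R^T\to\mathbb R$ and $\xi,\epsilon\in(0,1)$. There is an $\iota>0$ such that the following holds for every $R$.*

*Suppose that each component of $Q:\Omega^R\to\mathbb R^T$ has variance at most $1$ and influences at most $\iota$. Suppose also that, for every $d$, its part of degree greater than $d$ has squared norm at most $(1-\xi)^{2d}$. Obtain $\widetilde Q$ from the multilinear expansion of $Q$ by replacing the nonconstant basis functions of all coordinates with independent standard Gaussians. Then $|\mathrm E\Psi(Q)-\mathrm E\Psi(\widetilde Q)|\le\epsilon$.*

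Our reduction follows the scheme of [13]. The idea of setting a negatively correlated short clause against a long clause with a single dissenting position appears, for two colors, in [6].

**Theorem 5** *Assume the UGC. Let $q\ge p$, and suppose that $p\ge12$ and $k\ge3$, or that $p\ge7$ and $k\ge4$. For every $\epsilon>0$, on instances of total weight $1$ with sets of sizes $2$ and $k$ only, it is NP-hard to distinguish*
$$w_p^*\ge1-\epsilon\qquad\text{from}\qquad w_q^*\le1-q^{-\gamma_{p,k}}+\epsilon.$$

**Proof.** For $j\in\{2,k\}$, define a distribution $\mathcal P_j$ on $[p]^j$ as follows. Choose an ordered pair of distinct colors and one of the $j$ positions, uniformly at random. Put the first color in that position and the second color everywhere else.

The outcome is never constant, and its entries are uniform. Two given entries agree with probability $1-2/j$, and otherwise they form a uniform pair of distinct colors. Let $1,\psi_1,\dots,\psi_{p-1}$ be an orthonormal basis of functions on $[p]$. For two entries $c,c'$ in different positions,
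$$\mathrm E[\psi_l(c)\psi_{l'}(c')]=\Big(1-\frac2j-\frac{2\sigma}j\Big)\mathbf 1_{l=l'}. \tag{10}$$
The factor in parentheses is $-\sigma$ for $j=2$ and $\rho_k$ for $j=k$.

*The instance.* We may take $\epsilon<1$ to be rational. Put $\xi=\epsilon/(4k)$. The constant $\eta$ will be chosen last. Given a unique game, let the ground set be $B\times[p]^R$. For a string $y$, let $\pi y$ be the string with $(\pi y)_{\pi(r)}=y_r$. Sample a tuple of elements as follows.

1. Let $j=2$ with probability $\omega$ and $j=k$ otherwise, with $\omega$ as in Corollary 1.
2. Choose $u\in A$ uniformly, and choose neighbors $v_1,\dots,v_j$ of $u$ independently and uniformly.
3. Choose $x^1,\dots,x^j\in[p]^R$ by drawing each column $(x_r^1,\dots,x_r^j)$ independently from $\mathcal P_j$.
4. Obtain $y^i$ from $x^i$ by replacing each symbol, independently with probability $\xi$, by a uniform symbol.
5. Output the elements $(v_i,\pi_{uv_i}y^i)$ for $i=1,\dots,j$.

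Because of Step 4, the tuple has a repeated element with probability at most $k^2(1-\xi/2)^R$. This is at most $\epsilon/4$ when $\eta$ is small. The weight of a set is its probability conditioned on there being no repetition. Conditioning changes each probability by at most $\epsilon/4$, so we analyze the unconditioned distribution and add this error. The instance can be constructed in polynomial time.

*Completeness.* Let $\phi$ satisfy a fraction at least $1-\eta$ of the edges. Give $(v,y)$ the color $y_{\phi(v)}$. With probability at least $1-k\eta-k\xi$, all the edges $uv_i$ are satisfied and Step 4 leaves column $\phi(u)$ untouched. The colors of the tuple are then $x^1_{\phi(u)},\dots,x^j_{\phi(u)}$, which are not all equal. Hence $w_p^*\ge1-\epsilon$ for small $\eta$.

*Soundness.* Suppose that the game has value at most $\eta$, and fix any $q$-coloring. Let $F_v(y)\in\Delta_q$ be the indicator vector of the color of $(v,y)$. Let $T_\xi$ be the operator that averages over the noise in Step 4. Define
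$$f_u(x)=\mathrm E_v\big[(T_\xi F_v)(\pi_{uv}x)\big]\in\Delta_q,$$
where $v$ is a random neighbor of $u$. Given $u$, the tuple is monochromatic with probability
$$P_u=\omega\sum_c\mathrm E_{\mathcal P_2}\big[f_{u,c}(x^1)f_{u,c}(x^2)\big]+(1-\omega)\sum_c\mathrm E_{\mathcal P_k}\prod_{i=1}^kf_{u,c}(x^i).$$

Let $\Pi$ be the Euclidean projection of $\mathbb R^q$ onto $\Delta_q$. For $j\in\{2,k\}$, the function
$$\Psi_j(z^1,\dots,z^j)=\sum_c\prod_{i=1}^j\Pi(z^i)_c$$
is Lipschitz. Choose $\iota$ so that Theorem 4 holds with error $\epsilon/4$ for both values of $j$, with $\Psi=\Psi_j$ and with $\Omega$ the support of $\mathcal P_j$. This $\iota$ does not depend on $\eta$ or $R$.

Suppose that all influences of $f_u$ are at most $\iota$. Then $Q=(f_u(x^1),\dots,f_u(x^j))$ meets the hypotheses of Theorem 4, the decay being supplied by $T_\xi$. Each $\psi_l(x_r^i)$ is a linear combination of the nonconstant basis functions of column $r$. The substitution therefore turns these variables into centered Gaussians with the same covariances.

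Let $\tilde f_u$ be the multilinear polynomial of $f_u$ in the variables $\psi_l(x_r)$. By (10),
$$\widetilde Q=(\tilde f_u(G^1),\dots,\tilde f_u(G^j)),$$
where the vectors $G^i\in\mathbb R^{(p-1)R}$ have joint law $\mathcal N_{2,-\sigma}$ or $\mathcal N_{k,\rho_k}$. The function $h=\Pi\circ\tilde f_u$ is the same for both values of $j$. Corollary 1 now gives
$$P_u\ge q^{-\gamma_{p,k}}-\epsilon/4. \tag{11}$$

Let $\zeta$ be the fraction of vertices $u\in A$ for which $\operatorname{Inf}_r(f_u)>\iota$ for some $r$. Label each such $u$ with such an $r$. Influence is convex, and the influences of $T_\xi F_v$ are at most $1$. So at least a fraction $\iota/2$ of the neighbors $v$ of $u$ satisfy
$$\operatorname{Inf}_{\pi_{uv}(r)}(T_\xi F_v)\ge\iota/2.$$
On the other hand,
$$\sum_r\operatorname{Inf}_r(T_\xi F_v)\le\max_{d\ge0}\ d(1-\xi)^{2d}\le1/\xi.$$
Thus each $v$ has at most $2/(\xi\iota)$ coordinates of influence at least $\iota/2$. Label $v$ with a random one of them, and label all remaining vertices arbitrarily. In expectation this satisfies a fraction at least $\zeta\xi\iota^2/4$ of the edges. Hence $\zeta\le4\eta/(\xi\iota^2)$, which is at most $\epsilon/4$ for small $\eta$.

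Averaging (11) over $u$, and allowing for the conditioning, we find that the coloring leaves weight at least $q^{-\gamma_{p,k}}-\epsilon$ unsplit. ■

An algorithm with loss below $q^{-\gamma_{p,k}}$ would distinguish the two cases of Theorem 5, for small $\epsilon$, with one-sided error. Taking the size $k$ that attains the minimum in (2), and recalling Theorems 1 and 2, we reach the following conclusion.

**Corollary 2** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$.*

(i) *Let $12\le p\le q$ and $q\ge q_0$. Let $K$ contain $2$ and at least one larger size, and let $\gamma$ be given by (2). The infimum $\delta^*$ of the losses of $(p,q)$-algorithms for sizes in $K$ satisfies*
$$q^{-\gamma}\le\delta^*\le q^{-\gamma}(\ln q)^{14/(p-2)}.$$
*For unrestricted sizes, $\gamma=p(3p-5)/(3p^2-10p+9)$.*

(ii) *As $q\to\infty$, the approximation thresholds of Max Set Splitting with $q$ colors and of Max NAE SAT over $\mathbb Z_q$ are both*
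$$1-\frac1q+\frac53\cdot\frac{\ln q}{q^2}+O\Big(\frac{\ln\ln q}{q^2}\Big).$$

Part (ii) uses $q^{-\gamma_q}=1/q-\frac53\ln q/q^2+O(\ln^2q/q^3)$ and the fact that set splitting is a special case of NAE SAT.

**Remark.** For $7\le p\le11$ and unrestricted sizes, the same assumptions place the optimal exponent between $\gamma_{p,3}$ and $\gamma_{p,4}$. For $p=7$ these are about $1.3023$ and $1.3051$. We have not closed this gap.
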